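\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\mcn{\mathcal{N}}
\def\mcm{\mathcal{M}}
\def\mcs{\mathcal{S}}
\def\mck{\mathcal{K}}
\def\mct{\mathcal{T}}
\def\Unif{\mathrm{Unif}}
\def\as{\alpha^\star}

\title{\LARGE \bf The Price of Hard Budgets in Networked Multi-Resource Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General Lotto models of security let a defender overspend, provided that its budgets are met on average. We ask how much of the resulting guarantee survives when no defensive resource may ever be overspent. The setting is the networked weakest-link game of Shojaeighadikolaei and Paarporn, and the attacker's budgets remain expectations. Let $\as$ be the attacker's relative strength. If $\as\le1$ and some optimal routing sends at most half of each resource to any one attack type, we prove that hard budgets cost nothing, for every effectiveness matrix. The threshold of one half is sharp. If $\as>1$, hard budgets always cost something: the value $1/(2\as)$ drops below $2e^{-\as}$, and the best networks come within a factor of two of this bound. We also find the exact value for 0--1 matrices in which each resource serves at most two attack types. With three attack types per resource, deciding whether hard budgets cost anything is NP-hard. The defensive strategies come from a coupling theorem for weighted graphs, proved using points of minimum logarithmic energy on the sphere.
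\end{abstract}

\section{Introduction}

Many defensive assets exist in fixed quantities. An organization can move its analysts and its monitoring capacity from one threat to another, but it cannot field twice its staff today because it fielded none yesterday. A security guarantee is more useful if it holds under this restriction.

Shojaeighadikolaei and Paarporn~\cite{SP} recently introduced a General Lotto game in which a defender routes several resource types to several attack types through an effectiveness matrix $W$, and must stop every attack. Their model extends the specialized-resource games of~\cite{PAM}. Its budgets hold only in expectation, and the defensive strategy of~\cite{SP} relies on this. It fixes the routing and scales all resources by one random factor, spending up to twice each budget, or more against a strong attacker.

The matrix $W$ offers a second way to be unpredictable, which specialized resources lack. The defender can fix its spending and randomize the \emph{routing}. In this paper, we study how far the guarantee of~\cite{SP} can be strengthened in this way.

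Passing from expected to hard budgets is a classical step for the single-resource Colonel Blotto game. There, one couples uniform random variables so that their sum is constant, which is possible exactly when no range exceeds half the sum of the ranges. Geometric constructions go back to the disc solution~\cite{GW} and its extensions~\cite{Gross,Laslier}. The general theory is that of joint mixability~\cite{WW}, which is applied to Blotto games in~\cite{PRL}. These results impose one linear constraint. Applying them separately to each resource does not solve our problem, because each attack type is defended by a \emph{sum} of contributions, and it is these sums that must be uniform. Weakest-link contests with costly effort or expected budgets are solved in~\cite{KR,PAM}. To our knowledge, the networked game has not been studied with hard budgets.

We make three contributions. First, Section~\ref{sec:main} bounds the hard-budget value on every network. The upper bound decays exponentially in the attacker's relative strength $\as$ and, for $\as\ge1$, cannot be improved by more than a factor of two. The lower bound is the best possible in terms of $\as$ and the largest routing share. It equals the expected-budget value when $\as\le1$ and no share exceeds one half. Second, Section~\ref{sec:two} gives the exact value when each resource has at most two capabilities and $W$ is bipartite or of product form. In that case a dual-use resource is worth as much as two dedicated copies of itself. Third, Section~\ref{sec:three} shows that equality of the hard-budget and expected-budget values is easy to test with two capabilities per resource, and NP-hard to test with three.

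\section{System Model}

\subsection{The Networked Defense Weakest-Link Game}

We first recall the game $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$ of~\cite{SP}. There are attack types $\mcn=\{1,\dots,n\}$ with budgets $Y_i>0$, and defensive resource types $\mcm=\{1,\dots,m\}$ with budgets $X_j>0$. The matrix $W=[w_{j,i}]\in\R_+^{m\times n}$ is assumed to have no zero row or column. We say that resource $j$ \emph{serves} type $i$, or has \emph{capability} $i$, if $w_{j,i}>0$.

The players independently draw allocations $x\in\R_+^{n\times m}$ and $y\in\R_+^n$ subject to
\begin{equation}\label{eq:soft}
\E\Big[\sum_i x_{i,j}\Big]\le X_j\ \ \forall j,\qquad \E[y_i]\le Y_i\ \ \forall i.
\end{equation}
The defender's payoff is the probability that $\sum_jw_{j,i}x_{i,j}\ge y_i$ for all $i$, and the attacker receives the complement. The constraints are equalities in~\cite{SP}, which makes no difference because payoffs are monotone.

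Let $\mcs$ be the set of \emph{routing matrices}, that is, matrices $S\in\R_+^{m\times n}$ with unit row sums. Define
\[
z_i(S)=\sum_jw_{j,i}X_js_{j,i},\qquad \as=\min_{S\in\mcs}\sum_i\frac{Y_i}{z_i(S)}.
\]
A minimizer is an \emph{optimal routing}. By strict convexity, all optimal routings give the same vector $z^\star=z(S)$. Let
\[
L(\alpha)=\max_{0\le c\le1}\Big(c-\frac{\alpha c^2}{2}\Big)=
\begin{cases}1-\alpha/2,&\alpha\le1,\\ 1/(2\alpha),&\alpha>1.\end{cases}
\]
Theorems 2 and 3 of~\cite{SP} place the max-min and min-max values between $L(\as)$ and $L(1/g^\star)$, where
\[
g^\star=\min_p\max_{S\in\mcs}\sum_ip_i^2\,z_i(S)/Y_i
\]
and $p$ ranges over probability vectors. Equality of these bounds for general $n$ is left open there. It is a routine consequence of the first-order conditions, which we need in any case. From now on, put
\[
\lambda_i=\frac{Y_i}{(z_i^\star)^2},\qquad r_j=\max_i\lambda_iw_{j,i},\qquad p_i=\frac{Y_i}{\as z_i^\star}.
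\]

\begin{lemma}\label{lem:prices}
If $S$ is an optimal routing and $s_{j,i}>0$, then $\lambda_iw_{j,i}=r_j$. Moreover, $\sum_jr_jX_j=\as$ and
\begin{equation}\label{eq:plane}
\sum_ip_i\,z_i(S')/z_i^\star\le1\qquad\forall S'\in\mcs.
\end{equation}
The value of $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$ is $L(\as)$.
\end{lemma}

\begin{proof}
At $S$, the derivative of the objective in $s_{j,i}$ is $-\lambda_iw_{j,i}X_j$, which gives the first claim. Hence $\as=\sum_i\lambda_iz_i^\star=\sum_jr_jX_j$. For any $S'$ we have $\sum_i\lambda_iz_i(S')\le\sum_jr_jX_j$, and dividing by $\as$ gives~\eqref{eq:plane}. Finally, $p_i^2/Y_i=p_i/(\as z_i^\star)$, so~\eqref{eq:plane} implies $g^\star\le1/\as$.
\end{proof}

\subsection{Hard Defense Budgets}

We now require $\sum_ix_{i,j}\le X_j$ for every $j$ \emph{with probability one}. Equivalently, the defender chooses a random vector $Z$ of effective defense levels in the polytope
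\[
\mck=\{z\in\R_+^n:\ z\le z(S)\text{ for some }S\in\mcs\}.
\]
Vector inequalities are coordinatewise. A routing can be recovered measurably from $Z$ by taking the feasible one of least Euclidean norm. The attacker's constraints stay as in~\eqref{eq:soft}.

\subsection*{Performance metric}

Our object of study is the \emph{hard-budget value}
\begin{equation}\label{eq:H}
H=\max_{Z\in\mck}\ \inf_{\E[y]\le\mathbf Y}\ \Pr(Z\ge y),
\end{equation}
where $Z$ and $y$ are independent random vectors. The distributions on $\mck$ form a weakly compact set, on which the payoff is upper semicontinuous. Thus the maximum is attained, and by Fan's minimax theorem~\cite{Fan}, $H$ is also the min-max value. Clearly $H\le L(\as)$. We say that hard budgets are \emph{free} if $H=L(\as)$.

\subsection{Relation to Existing Models}

Only the defender's constraint differs from~\cite{SP}. A specialized attacker with hard budgets would simply play $y=\mathbf Y$, so that version of the game is trivial. The value~\eqref{eq:H} can also be read as the best reliability that fixed stocks can guarantee when only the mean intensity of each threat is known. When $m=1$ and all weights equal one, $\mck$ is the strategy set of a Colonel Blotto player.

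\section{Main Results}\label{sec:main}

We begin with the two classes of strategies used in the proofs.

\begin{definition}[$k$-shot attacker strategies]\label{def:shot}
Fix an integer $k\ge1$. For $\ell=1,\dots,k$, let
\[
\Delta_\ell=\frac{\as}{k(\ell-\frac12)},\qquad
J_\ell=\Big[\sum_{h>\ell}\Delta_h,\ \sum_{h\ge\ell}\Delta_h\Big].
\]
The attacker draws types $i_1,\dots,i_k$ from $p$ and levels $U_\ell\sim\Unif(J_\ell)$, all independently. It plays $y_i=z_i^\star\max\{U_\ell:i_\ell=i\}$, where an empty maximum is zero.
\end{definition}

This strategy is feasible. Indeed, $\sum_\ell\E[U_\ell]=\sum_h(h-\frac12)\Delta_h=\as$, so $\E[y_i]\le z_i^\star p_i\as=Y_i$. For $k=1$ it is a best-shot strategy of~\cite{SP}.

\begin{definition}[Spherical defender strategies]
Fix $b\in\R_+^n$ and unit vectors $a_1,\dots,a_n\in\R^3$. The defender draws $\xi$ uniformly from the unit sphere and plays
\[
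Z_i=b_i\,\frac{1+\langle a_i,\xi\rangle}{2}.
\]
The strategy is \emph{admissible} if $Z\in\mck$ for every $\xi$.
\end{definition}

By Archimedes' theorem, $Z_i\sim\Unif[0,b_i]$. This device is taken from the disc solution~\cite{GW,Laslier}; our task will be to achieve admissibility on a network. Any random $Z\in\mck$ with these marginals and with all $b_i>0$ guarantees, by the union bound,
\begin{equation}\label{eq:union}
\Pr(Z\ge y)\ge1-\sum_i\frac{\E[y_i]}{b_i}\ge1-\sum_i\frac{Y_i}{b_i}.
\end{equation}

\subsection{Upper Bound on the Hard-Budget Value}

Define the largest possible defense against type $i$, and the corresponding measure of attacker strength, by
\[
d_i=\sum_jw_{j,i}X_j,\qquad\beta=\sum_i\frac{Y_i}{d_i}.
\]
We write $t^+=\max\{t,0\}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Every instance satisfies $H\le(1-\beta)^+$ and
\begin{equation}\label{eq:kshot}
H\le\frac{1\cdot3\cdots(2k-1)}{(2\as)^k}\qquad\forall k\ge1.
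\end{equation}
Let $\overline H(\alpha)$ be the supremum of $H$ over all instances, of all sizes, with $\as=\alpha$. For $\alpha\ge1$,
\begin{equation}\label{eq:exp}
e^{-\alpha}\le\overline H(\alpha)\le\sqrt2\,e^{1/(4\alpha)}e^{-\alpha}<2e^{-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\rho>1$ with $\rho\ge\beta$. With probability $Y_i/(\rho d_i)$, let the attacker play $\rho d_i$ on type $i$ alone, and with the remaining probability let it play zero. It wins with probability $\beta/\rho$. Letting $\rho\downarrow\max\{1,\beta\}$ gives $H\le(1-\beta)^+$.

Next, fix $z\in\mck$ and define
\[
Q(t)=\sum_ip_i\mathbf 1\{z_i\ge tz_i^\star\},\qquad q_\ell=\int_{J_\ell}Q(t)\,dt.
\]
The intervals $J_\ell$ have disjoint interiors, so~\eqref{eq:plane} gives $\sum_\ell q_\ell\le\int_0^\infty Q\le1$. Against the $k$-shot strategy, $z$ wins exactly when it withstands each of the $k$ independent shots. By the arithmetic--geometric mean inequality, this has probability
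\[
\prod_{\ell=1}^k\frac{q_\ell}{\Delta_\ell}\le\prod_{\ell=1}^k\frac1{k\Delta_\ell}=\prod_{\ell=1}^k\frac{2\ell-1}{2\as}.
\]
Averaging over $Z$ proves~\eqref{eq:kshot}.

Write $k!=\sqrt{2\pi k}\,(k/e)^ke^{\epsilon_k}$, where $\frac1{12k+1}<\epsilon_k<\frac1{12k}$ by~\cite{Robbins}. Since $\epsilon_{2k}<\epsilon_k$, the right side of~\eqref{eq:kshot} at $\as=\alpha$ is
\[
\frac{(2k)!}{4^kk!\,\alpha^k}\le\sqrt2\Big(\frac{k}{e\alpha}\Big)^k
\le\sqrt2\,e^{-\alpha+(k-\alpha)^2/\alpha}.
\]
The last step uses $\log t\le t-1$. Taking $k$ to be an integer nearest to $\alpha$ gives the upper bound in~\eqref{eq:exp}.

For the lower bound, take $m=1$, $n\ge2$, $W=(1,\dots,1)$, $X_1=1$ and $Y_i=\alpha/n^2$. Then $\as=\alpha$. Let $Z$ be uniform on the simplex $\{z\ge0:\sum_iz_i=1\}$. A fixed attack $y$ is stopped with probability $((1-\sum_iy_i)^+)^{n-1}$, which is convex and nonincreasing in $\sum_iy_i$. Jensen's inequality gives $H\ge((1-\alpha/n)^+)^{n-1}$, and this tends to $e^{-\alpha}$ as $n\to\infty$.
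\end{proof}

For example, at $\as=10$ the expected-budget value is $0.05$, while~\eqref{eq:kshot} with $k=10$ gives $H<6.4\times10^{-5}$ on every network.

\subsection{Lower Bound on the Hard-Budget Value}

Our lower bound rests on the following statement about graphs.

\begin{theorem}[Uniform splitting of edges]\label{thm:graph}
Consider a finite loopless multigraph with positive edge weights $c_e$ and weighted degrees $D_v$. There are unit vectors $a_v\in\R^3$ with the following property. For every unit vector $\xi$, the weight of each edge can be divided between its two endpoints so that each vertex $v$ receives exactly
\[
D_v\,\frac{1+\langle a_v,\xi\rangle}{2}.
\]
In particular, there is a random division under which the amount received by each $v$ is uniform on $[0,D_v]$.
\end{theorem}

\begin{proof}
Choose the unit vectors to maximize
\[
\Phi=\sum_{e=uv}c_e\log\|a_u-a_v\|^2.
\]
The function $\Phi$ is upper semicontinuous on a compact set, and it is finite when the points are distinct. Hence a maximizer exists and $\Phi$ is finite there.

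Fix $\xi$ and put $q_v=(1+\langle a_v,\xi\rangle)/2$. For a vertex set $T$, let $c(T)$ be the total weight of the edges with at least one endpoint in $T$. We claim that
\begin{equation}\label{eq:hall}
\sum_{v\in T}D_vq_v\le c(T).
\end{equation}
By continuity, we may assume that $\xi$ differs from every $a_v$. Stereographic projection from $\xi$ sends $a_v$ to a point $\zeta_v\in\mathbb C$, with
\[
q_v=\frac{|\zeta_v|^2}{1+|\zeta_v|^2},\quad
\|a_u-a_v\|^2=\frac{4|\zeta_u-\zeta_v|^2}{(1+|\zeta_u|^2)(1+|\zeta_v|^2)}.
\]
Up to an additive constant, therefore,
\[
\Phi=\sum_{e=uv}c_e\log|\zeta_u-\zeta_v|^2-\sum_vD_v\log(1+|\zeta_v|^2).
\]
Let $0<\epsilon<1$, and let $\tau\in\mathbb C$ satisfy $|\tau|^{-2}=1-\epsilon$. Replace $\zeta_v$ by $\zeta_v/\tau$ for all $v\in T$. Extracting the factor $1/\tau$ from every edge that meets $T$, we see that $\Phi$ changes by
\begin{multline}\label{eq:change}
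f(\tau)-f(1)+c(T)\log(1-\epsilon)\\
-\sum_{v\in T}D_v\log(1-\epsilon q_v),
\end{multline}
where
\[
f(\tau)=\sum_{e=uv:\ v\in T,\ u\notin T}c_e\log|\zeta_v-\tau\zeta_u|^2.
\]
The function $f$ is subharmonic on $\mathbb C$ and finite at $1$. The point $1$ lies inside the circle $|\tau|=(1-\epsilon)^{-1/2}$. By the maximum principle, some $\tau$ on this circle has $f(\tau)\ge f(1)$. Since the original points maximize $\Phi$, the change~\eqref{eq:change} is at most zero for this $\tau$. Hence
\[
c(T)\log(1-\epsilon)\le\sum_{v\in T}D_v\log(1-\epsilon q_v).
\]
Dividing by $-\epsilon$ and letting $\epsilon\downarrow0$ proves~\eqref{eq:hall}.

Regard each edge $e$ as a supply $c_e$ available to its endpoints, and each vertex $v$ as a demand $D_vq_v$. The inequalities~\eqref{eq:hall} are Hall's conditions for this transportation problem. By the max-flow min-cut theorem, all demands can be met. Finally, apply~\eqref{eq:hall} to the whole vertex set with $\xi$ and with $-\xi$. Since $\sum_vD_v=2\sum_ec_e$, both inequalities are equalities, so no supply is left over.
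\end{proof}

The vectors $a_v$ are a weighted version of the classical logarithmic, or elliptic Fekete, points on the sphere. For the whole vertex set, \eqref{eq:hall} says that $\sum_vD_va_v=0$. This center-of-mass property is known for the classical points; see, e.g.,~\cite{DLT}. Admissibility requires the inequality for every subset.

We now transfer Theorem~\ref{thm:graph} to resources.

\begin{lemma}\label{lem:route}
Let $[t_{j,i}]\in[0,1]^{m\times n}$ have row sums at most $2$. Suppose that positive numbers $\lambda_i'$ and $r_j'$ satisfy $\lambda_i'w_{j,i}=r_j'$ whenever $t_{j,i}>0$. Then there is an admissible spherical strategy with $b_i=\sum_jw_{j,i}X_jt_{j,i}$.
\end{lemma}

\begin{proof}
The extreme points of $\{t\in[0,1]^n:\sum_it_i\le2\}$ are the indicators of sets of size at most two. Write row $j$ as a convex combination $\sum_I\mu_{j,I}\mathbf 1_I$ of these, with positive coefficients. Cut resource $j$ into pieces of sizes $X_j\mu_{j,I}$.

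Build a multigraph on $\mcn$ and one dummy vertex. The piece $(j,I)$ becomes an edge of weight $r_j'X_j\mu_{j,I}$. It joins the two elements of $I$, or joins the only element of $I$ to the dummy vertex. Pieces with $I=\emptyset$ are unused. The weighted degree of $i$ is $\sum_jr_j'X_jt_{j,i}=\lambda_i'b_i$.

Apply Theorem~\ref{thm:graph}, and divide each piece in the same proportions as its edge. No budget is exceeded. Each unit of edge weight received by $i$ provides $w_{j,i}/r_j'=1/\lambda_i'$ units of defense. The total defense against $i$ is thus $b_i(1+\langle a_i,\xi\rangle)/2$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\sigma\in[\frac12,1]$ and $\kappa(\sigma)=\sigma^2+(1-\sigma)^2$. If some optimal routing has all entries at most $\sigma$, then
\begin{equation}\label{eq:lower}
H\ge\big(1-\kappa(\sigma)\as\big)^+.
\end{equation}
In particular, hard budgets are free if $\as\le1$ and some optimal routing has all entries at most $\frac12$. For every $\sigma\in[\frac12,1]$ and every $\as>0$, some such instance attains equality in~\eqref{eq:lower}.
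\end{theorem}

\begin{proof}
Let $S$ be the given routing, and let $\sigma_j$ be the largest entry of row $j$. Set $t_{j,i}=0$ wherever $s_{j,i}=0$. If $\sigma_j\le\frac12$, set $t_{j,i}=2s_{j,i}$. Otherwise, set $t_{j,i}=1$ at the largest entry and $t_{j,i}=s_{j,i}/(1-\sigma_j)$ at any other positive entries. In both cases the row lies in $[0,1]^n$ and sums to at most $2$. With the convention $0/0=0$,
\[
\sum_i\frac{s_{j,i}^2}{t_{j,i}}=\kappa\big(\max\{\sigma_j,\tfrac12\}\big)\le\kappa(\sigma).
\]
By Lemma~\ref{lem:prices}, we may apply Lemma~\ref{lem:route} with $\lambda'=\lambda$ and $r'=r$. The Cauchy--Schwarz inequality gives
\[
\frac{Y_i}{b_i}=\frac{(\lambda_iz_i^\star)^2}{\lambda_ib_i}
=\frac{\big(\sum_jr_jX_js_{j,i}\big)^2}{\sum_jr_jX_jt_{j,i}}
\le\sum_jr_jX_j\frac{s_{j,i}^2}{t_{j,i}}.
\]
Summing over $i$ yields $\sum_iY_i/b_i\le\kappa(\sigma)\sum_jr_jX_j=\kappa(\sigma)\as$. Now~\eqref{eq:union} gives~\eqref{eq:lower}. For $\sigma=\frac12$ and $\as\le1$, the bound equals $L(\as)$.

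For tightness with $\sigma<1$, take $W=(1,1)$, $X_1=1$ and $\mathbf Y=(\alpha\sigma^2,\alpha(1-\sigma)^2)$. The optimal routing is $(\sigma,1-\sigma)$, so $\as=\alpha$ and $\beta=\kappa(\sigma)\alpha$. Theorem~\ref{thm:upper} gives the matching upper bound. For $\sigma=1$, take $m=n=1$, where $\beta=\as$.
\end{proof}

Since $\kappa(\sigma)>\frac12$ for $\sigma>\frac12$, the threshold of one half cannot be raised.

\subsection{When Hard Budgets Are Free}

The next result shows that the condition $\as\le1$ and the use of uniform marginals are both necessary.

\begin{theorem}[Criterion]\label{thm:criterion}
Hard budgets are free if and only if $\as\le1$ and some random $Z\in\mck$ has $Z_i\sim\Unif[0,2z_i^\star]$ for all $i$.
\end{theorem}

\begin{proof}
Sufficiency follows from~\eqref{eq:union}. Conversely, let $Z$ guarantee $L(\as)$, and put $u_i=Z_i/z_i^\star$. For $v\in\R_+^n$, define
\[
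G(v)=\Pr(u\ge v),\qquad\psi(v)=\inf_{\E[V]\le v}\E[G(V)],
\]
where $V$ ranges over random vectors in $\R_+^n$. The function $\psi$ is convex and nonincreasing, $0\le\psi\le G$, and $\psi(\as p)=L(\as)$. It has a supporting hyperplane at the interior point $\as p$. Thus there are $c\in\R_+^n$ and $c_0\in\R$ with
\begin{equation}\label{eq:support}
G(v)\ge c_0-c\cdot v\ \ \forall v,\qquad c_0-\as c\cdot p=L(\as).
\end{equation}
Here $0<c_0\le G(0)=1$.

Taking $v$ on a coordinate axis gives $\Pr(u_i\ge t)\ge(c_0-c_it)^+$. Since $u_i$ is bounded, $c_i>0$. Integrating in $t$, and using~\eqref{eq:plane} and Jensen's inequality, we obtain
\[
1\ge\sum_ip_i\E[u_i]\ge\frac{c_0^2}{2}\sum_i\frac{p_i}{c_i}\ge\frac{c_0^2}{2\,c\cdot p}.
\]
By~\eqref{eq:support}, it follows that $L(\as)\le c_0-\as c_0^2/2\le L(\as)$. All these inequalities are therefore equalities. Consequently $c_0=\min\{1,1/\as\}$, each $c_i$ equals $c_0^2/2$, $\sum_ip_iu_i=1$ almost surely, and
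\[
\Pr(u_i\ge t)=(c_0-c_0^2t/2)^+\qquad\forall t>0.
\]
Each event $\{u_i>0\}$ thus has probability $c_0$. Their intersection has probability $\lim_{t\downarrow0}G(t,\dots,t)\ge c_0$, so these events coincide up to null sets. Hence $u=0$ with probability $1-c_0$. As $\sum_ip_iu_i=1$ almost surely, we must have $c_0=1$. This gives $\as\le1$ and $u_i\sim\Unif[0,2]$.
\end{proof}

\section{Equilibrium Value for Two Capabilities per Resource}\label{sec:two}

We say that $W$ has \emph{product form} if there are positive $r_j'$ and $\lambda_i'$ with $w_{j,i}=r_j'/\lambda_i'$ whenever $w_{j,i}>0$. Every 0--1 matrix has product form. We call $W$ \emph{bipartite} if $\mcn$ splits into two classes such that each resource serves at most one type in each class.

\begin{theorem}[Exact value]\label{thm:two}
Suppose that each resource serves at most two attack types, and that $W$ has product form or is bipartite. Then, for all budgets,
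\[
H=\bigg(1-\sum_{i=1}^n\frac{Y_i}{\sum_jw_{j,i}X_j}\bigg)^+.
\]
One defender strategy is optimal for every $\mathbf Y$.
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm:upper}. By~\eqref{eq:union}, it suffices to find a random $Z\in\mck$ with $Z_i\sim\Unif[0,d_i]$. If $W$ has product form, apply Lemma~\ref{lem:route} with $t_{j,i}=\mathbf 1\{w_{j,i}>0\}$. If $W$ is bipartite, draw one $U\sim\Unif[0,1]$. Each resource sends the fraction $U$ to the type it serves in the first class, and $1-U$ to the type it serves in the second, when these types exist. Neither construction involves $\mathbf Y$.
\end{proof}

The formula is unchanged if each dual-use resource is replaced by two full-size copies, one dedicated to each of its attack types. In this class of networks, random routing is therefore as good as duplicating every shared asset. The bipartite case is elementary, and it is the odd cycles that call for Theorem~\ref{thm:graph}.

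\subsection*{Numerical illustration for two attack types}

The specialist--generalist instance of~\cite[Sec.~IV]{SP} is bipartite, so
\[
H=\Big(1-\frac{Y_1}{X_1+w_{21}X_2}-\frac{Y_2}{w_{22}X_2}\Big)^+.
\]
Take the parameters $\mathbf Y=(3,1)$, $w_{21}=0.8$ and $w_{22}=1$ used there, and let $\mathbf X=(2,10)$. The independent benchmark sets $w_{21}=0$. The values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Expected budgets & Hard budgets\\
\hline
Independent & $0.3125$ & $0$\\
Networked & $\approx0.655$ & $0.6$\\
\hline
\end{tabular}
\end{center}
Here hard budgets remove the independent defender's entire payoff, while the networked defender keeps more than $90\%$ of its own.

\section{Hardness for Three Capabilities per Resource}\label{sec:three}

One may ask for an efficiently testable version of Theorem~\ref{thm:criterion}. The answer depends on the number of capabilities.

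\begin{theorem}[Two versus three capabilities]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that each resource serves at most two attack types, with arbitrary weights. Hard budgets are free if and only if $\as\le1$, each resource serves exactly two types, and splitting each resource equally between them is an optimal routing. For rational data, this can be tested in polynomial time.
\item[(ii)] Deciding whether hard budgets are free is NP-hard, even if $\as=1$ and $W$ is a 0--1 matrix with at most three ones in each row.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency follows from Theorem~\ref{thm:lower}. If hard budgets are free, Theorem~\ref{thm:criterion} gives $\as\le1$ and $2z_i^\star\le d_i$. The routing $S^0$ that splits each resource equally among its capabilities has $z_i(S^0)\ge d_i/2\ge z_i^\star$, so it is optimal. A resource with only one capability would make one of these inequalities strict, contradicting the optimality of $z^\star$. When all resources have two capabilities, the first-order conditions show that $S^0$ is optimal exactly when, in each row, the two positive values of $w_{j,i}Y_i/d_i^2$ agree. In that case $\as=2\beta$. This gives the test.

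(ii) We reduce from graph 3-colorability, which is NP-complete~\cite{GJ}.

\emph{Step 1: a system of triples.} Given a nonempty graph $\Gamma$, let $A$ consist of the pairs $(o,c)$, where $o$ is a vertex or an edge of $\Gamma$ and $c\in\mathbb Z_3$. Let $\mct$ contain the triple $\{(v,0),(v,1),(v,2)\}$ for each vertex $v$, and the triple $\{(u,c),(v,c),(e,c)\}$ for each edge $e=uv$ and each $c$.

Suppose that $\chi$ is a proper 3-coloring. Let $\chi(e)$ be the color missing from the endpoints of $e$, and put $(o,c)$ in class $c-\chi(o)\in\mathbb Z_3$. Then each triple has one element of each class. Conversely, suppose that some $A'\subseteq A$ meets each triple exactly once. Coloring each vertex $v$ by the unique $c$ with $(v,c)\in A'$ gives a proper coloring.

\emph{Step 2: the instance.} Let $D_a\ge1$ be the number of triples containing $a\in A$. Set
\[
\eta=\frac1{2|A|},\quad\theta=\frac23-\frac\eta2,\quad\gamma=\frac13-\frac\eta2,\quad b_a=\frac{D_a}{\eta},
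\]
so that $\theta+\eta+\gamma=1$. For each $a\in A$, create five attack types $a,a^1,a^2,a^3,a^4$, and put
\begin{align*}
b_{a^1}&=\gamma b_a,& b_{a^2}&=\gamma(1-\gamma)b_a,\\
b_{a^3}&=\theta b_a,& b_{a^4}&=\theta(1-\theta)b_a.
\end{align*}
The resources are listed below. Each has weight one on the types that it serves.
\begin{center}
\begin{tabular}{lll}
\hline
Resource & Budget & Serves\\
\hline
one for each triple & $1$ & its three elements\\
upper, for each $a$ & $\gamma b_a$ & $a,a^1,a^2$\\
lower, for each $a$ & $\theta b_a$ & $a,a^3,a^4$\\
auxiliary, for each $a$ & $\theta(1-\theta)b_a$ & $a^3,a^4$\\
\hline
\end{tabular}
\end{center}
Let $B=\sum_{i\in\mcn}b_i$ and $Y_i=b_i^2/(2B)$. The instance can be built in polynomial time.

\emph{Step 3: a reference allocation.} For $u\in[0,1]$ and $q\in(0,1)$, define
\[
\phi(u)=\min\Big\{\frac{(u-\theta)^+}{\eta},1\Big\},\quad
\Lambda_q(u)=\min\Big\{\frac uq,\frac{1-u}{1-q}\Big\}.
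\]
If $U\sim\Unif[0,1]$, then $\E[\phi(U)]=\gamma+\eta/2=\frac13$ and $\Lambda_q(U)\sim\Unif[0,1]$.

Let $U_a\sim\Unif[0,1]$, $a\in A$, have any joint distribution. Give type $a$ the amount $b_a\min\{U_a,\theta\}$ of its lower resource, $\phi(U_a)$ of each of its triple resources, and $b_a(U_a-1+\gamma)^+$ of its upper resource. These amounts total $Z_a=b_aU_a$. Give the other types
\begin{align*}
Z_{a^1}&=b_{a^1}(1-U_a),& Z_{a^2}&=b_{a^2}\Lambda_{1-\gamma}(U_a),\\
Z_{a^3}&=b_{a^3}(1-U_a),& Z_{a^4}&=b_{a^4}(1-\Lambda_\theta(U_a)).
\end{align*}
Then $Z_i\sim\Unif[0,b_i]$ for every $i\in\mcn$. Direct substitution gives
\begin{align*}
Z_{a^1}+Z_{a^2}&=\gamma b_a-b_a(U_a-1+\gamma)^+,\\
Z_{a^3}+Z_{a^4}&=\theta(1-\theta)b_a+b_a(\theta-U_a)^+.
\end{align*}
Hence these four types use exactly the auxiliary resource and what remains of the upper and lower resources. The resource of a triple $T$ is used in the amount $\sum_{a\in T}\phi(U_a)$, whose mean is $1$.

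The mean allocation therefore defines a routing with $z(S)=b/2$, and $\sum_jX_j=B/2$. Every $z\in\mck$ has $\sum_iz_i\le B/2$, so $\sum_iY_i/z_i\ge1$ by Cauchy--Schwarz, with equality at $b/2$. Thus $\as=1$ and $z^\star=b/2$. By Theorem~\ref{thm:criterion}, hard budgets are free exactly when some random $Z\in\mck$ has $Z_i\sim\Unif[0,b_i]$ for all $i$.

\emph{Step 4: a coloring gives such a $Z$.} Draw $U\sim\Unif[0,1]$ and, independently, choose
\[
\begin{array}{ll}
(1-\gamma U,\ \theta U,\ \theta U)&\text{with probability }3\gamma,\\
(\theta+\eta U,\ \theta+\eta(1-U),\ \theta U)&\text{with probability }3\eta/2.
\end{array}
\]
These probabilities sum to one. Permute the three coordinates uniformly at random. Each coordinate is then uniform on $[0,1]$, and their three $\phi$-values always sum to $1$. Index the coordinates by $\mathbb Z_3$, and let $U_a$ be the one indexed by the class of $a$ from Step 1. The reference allocation now uses each triple resource exactly, so $Z\in\mck$.

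\emph{Step 5: such a $Z$ gives a coloring.} Let $Z\in\mck$ have the required marginals, fix a measurable allocation that realizes it, and put $U_a=Z_a/b_a$. Let $h_a$ be the amount that $a$ receives from its upper resource. Since $a^1$ and $a^2$ have no other source, $h_a\le\gamma b_a-Z_{a^1}-Z_{a^2}$. This upper bound has mean $b_a\gamma^2/2$. The other resources serving $a$ total $(\theta+\eta)b_a$, so $h_a\ge b_a(U_a-1+\gamma)^+$. This lower bound has the same mean, and hence it holds with equality almost surely.

It follows that, almost surely, $a$ receives at least
\[
(Z_a-\theta b_a-h_a)^+=D_a\phi(U_a)
\]
from triple resources. Thus $\sum_aD_a\phi(U_a)\le|\mct|$. The left side has mean $\sum_aD_a/3=|\mct|$, so equality holds almost surely.

With probability at least $1-|A|\eta=\frac12$, no $U_a$ lies in $(\theta,\theta+\eta)$. Fix such an outcome at which the preceding almost sure statements hold, and let $A'=\{a:\phi(U_a)=1\}$. Each $a\in A'$ consumes all of its triple resources in full, so no triple contains two elements of $A'$. Since $\sum_{a\in A'}D_a=|\mct|$, every triple contains exactly one. By Step 1, $\Gamma$ is 3-colorable.
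\end{proof}

\section{Conclusions}

We studied how far the guarantee for networked weakest-link defense extends to budgets that may never be exceeded. When $\as\le1$ and no optimal routing share needs to exceed one half, random routing recovers the whole guarantee, and neither threshold can be raised. For $\as>1$, the best value over all networks is of order $e^{-\as}$, so the $1/(2\as)$ law depends on the ability to overspend.

Three questions remain open. We do not know whether the formula of Theorem~\ref{thm:two} holds for two-capability matrices that are neither bipartite nor of product form. Theorem~\ref{thm:upper} places $e^\alpha\overline H(\alpha)$ asymptotically between $1$ and $\sqrt2$, but does not determine its limit. Finally, Theorem~\ref{thm:graph} obtains its vectors from a global maximization, and we have not given an efficient algorithm for finding them.

\end{document}
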